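# Optimal Binary Codes for Hyperplane Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperplane hashing encodes points and hyperplanes as bit strings whose Hamming distance indicates how close a point lies to a hyperplane. Several randomized and learned hash bits have been proposed, but the best possible bit has not been identified. We identify it for all angles below an absolute constant. In high dimensions, no binary hash family, symmetric or not, separates two such angles by a larger gap in collision probability than the sign of a full-rank Gaussian quadratic form. Learning does not raise this limit on large isotropic databases. When only $m$ random projections are affordable, the unavoidable relative loss is $\Theta(1/m)$, and for every $m$ the most sensitive bit near angle zero is a simple norm test. The proofs rest on a sharp $L^1$–$L^2$ inequality for Gaussian quadratic forms and on an analogue of Borell's noise stability theorem for even functions. The latter also gives the dimension-free answer to the Symmetric Gaussian Problem for sets of measure one half at small correlation.

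## 1. Introduction

Binary codes make large databases cheap to store and to search, and their quality depends on how strongly each bit responds to the distance of interest. For point-to-point search this is well understood. By Borell's theorem (Borell, 1985), the sign of a random projection (Charikar, 2002) has, in high dimensions, the highest collision probability at acute angles among all balanced bits.

In *point-to-hyperplane* search, which arises in SVM active learning (Tong & Koller, 2001), a bit must instead respond to the angle $\alpha$ between a point and a hyperplane. The first such functions appeared in (Jain et al., 2010). One of them, EH-Hash, costs $d^2$ operations per bit in $\mathbb R^d$. A bilinear function using two projections was introduced in (Liu et al., 2012), together with a method for learning compact codes whose Hamming distance should be affine in $\sin\alpha$. Multilinear functions followed in (Liu et al., 2016). Many-valued hash functions with small collision probabilities were studied in (Aumüller et al., 2018), where the aim is a good query exponent. These works leave open how good a hyperplane hash bit can be, and how much of that quality is available at low cost.

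Our main result (Theorem 3) is that there is an absolute constant $\alpha_0>0$ such that the collision probability $p$ of *every* binary hash family satisfies
$$
p(\alpha_1)-p(\alpha_2)\le\frac{\arcsin(\sin^2\alpha_2)-\arcsin(\sin^2\alpha_1)}{\pi}+o(1),\qquad 0\le\alpha_1<\alpha_2\le\alpha_0,
$$
as $d\to\infty$. EH-Hash attains the bound. We also find the most sensitive bit computable from $m$ projections (Theorem 1). With two projections it is a third more sensitive than the bilinear bit. Finally, we extend the bound to learned codes (Theorem 4).

Since $w$ and $-w$ describe the same hyperplane, the underlying question concerns *even* functions, for which Borell's bound is not sharp. It is a form of the Symmetric Gaussian Problem (Chakrabarti & Regev, 2012; O'Donnell, 2012), whose relevance to hashing was noted in (Christiani, 2019). The closest earlier work is (Heilman, 2021). It finds the most noise-stable symmetric subsets of the real line at small correlation, and shows that balls and their complements are not always optimal in higher dimensions. As in that work, we solve the problem at the lowest Hermite degree and then perturb. The difficulty is to do both steps uniformly in the dimension, because the optimum is attained in no finite dimension.

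The constant $\alpha_0$ produced by our proof is small, and we do not compute it. For larger angles we obtain only an approximate bound.

## 2. Problem

Database points $x$ and hyperplane normals $w$ are unit vectors in $\mathbb R^d$, and the point-to-hyperplane angle is $\alpha=\arcsin|w^\top x|$. A *binary hash family* is a distribution over pairs $(h,g)$ of measurable functions $S^{d-1}\to\{\pm1\}$. Here $h$ hashes points and $g$ hashes hyperplanes, so $g(w)=g(-w)$. For a uniformly random pair $(x,w)$ at angle $\alpha$, put
$$
p(\alpha)=\Pr[h(x)=g(w)],\qquad \Delta(\alpha_1,\alpha_2)=p(\alpha_1)-p(\alpha_2).
$$
We seek the largest possible *gap* $\Delta$. An $(\alpha_1^2,\alpha_2^2,p_1,p_2)$-sensitive family in the sense of (Liu et al., 2012) has $p_1-p_2\le\Delta$. Moreover, in a $k$-bit code with arbitrarily dependent bits, the expected Hamming distances at the two angles differ by $k$ times the gap of a randomly chosen bit. We call $\lim_{\alpha\to0}\Delta(0,\alpha)/\alpha^2$ the *sensitivity*.

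An *$m$-projection family* has $h(x)=F(Ux)$ and $g(w)=F'(Uw)$, where $U$ is an $m\times d$ standard Gaussian matrix and $F'$ is even.

On $\mathbb R^m$, expectations, norms and inner products of functions refer to the standard Gaussian measure. Let $\Pi_k$ be the projection onto Hermite degree $2k$. On even functions we use the operators
$$
T_rf(x)=\mathbf E f(\sqrt r\,x+\sqrt{1-r}\,Y)=\sum_k r^k\Pi_kf(x),\qquad N=\sum_k k\Pi_k=\tfrac12\Big(x\cdot\nabla-\sum_j\partial_j^2\Big),
$$
where $Y$ is standard Gaussian. With $r=\sin^2\alpha$, an $m$-projection family has
$$
p(\alpha)=\frac12+\frac12\sum_{k\ge0}r^k\langle\Pi_kF,\Pi_kF'\rangle. \tag{1}
$$
Only the even part of $F$ enters, and it takes values in $[-1,1]$. By Cauchy–Schwarz,
$$
\Big|\frac{dp}{dr}\Big|\le\frac12\sqrt{W(F,r)\,W(F',r)},\qquad W(f,r):=\sum_{k\ge1}kr^{k-1}\|\Pi_kf\|_2^2. \tag{2}
$$

After a rotation, a unit vector in the range of $\Pi_1$ is a *normalized form*
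$$
Q=\sum_{j=1}^m\lambda_j(x_j^2-1),\qquad 2\sum_j\lambda_j^2=1.
$$
We write $\delta^2=\sum_j\lambda_j^4$, so that $\delta^2\ge1/(4m)$, $\max_j\lambda_j^2\le\delta$ and $\sum_j|\lambda_j|^3\le\delta$. Throughout, $\kappa=\sqrt{2/\pi}$, and $c,C$ are positive absolute constants that may change from line to line.

## 3. Randomized Hyperplane Hashing

We recall two existing hash functions, determine the most sensitive function of $m$ projections, and then prove the general bound.

### 3.1. Background – Quadratic Hash Functions

BH-Hash (Liu et al., 2012) is $h(z)=\operatorname{sgn}(u^\top zz^\top v)$ with Gaussian vectors $u,v$. EH-Hash (Jain et al., 2010) is $h(z)=\operatorname{sgn}(z^\top Az)$ with a $d\times d$ Gaussian matrix $A$. Both take $g=-h$, and their collision probabilities are
$$
p^{\mathcal B}(\alpha)=\frac12-\frac{2\alpha^2}{\pi^2},\qquad p^{\mathcal E}(\alpha)=\frac12-\frac{\arcsin(\sin^2\alpha)}{\pi}.
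$$
We denote the gap of EH-Hash by $\Delta^{\mathcal E}$.

### 3.2. Norm Hash Functions

Define the $m$-projection family *Norm-Hyperplane Hash* (NH-Hash) by
$$
h(z)=\operatorname{sgn}\big(\|Uz\|^2-m\|z\|^2\big),\qquad g=-h. \tag{3}
$$
Let $\mu(x)=\ln\Gamma(x)-(x-\frac12)\ln x+x-\frac12\ln2\pi$ be the remainder in Stirling's formula. It is strictly decreasing, and $0<\mu(x)<1/(12x)$.

**Theorem 1.** *The largest sensitivity of an $m$-projection family is $e^{-2\mu(m/2)}/\pi$, and NH-Hash attains it.*

The proof adapts a variational method for quadratic forms from (Székely & Bakirov, 2003).

*Proof.* Let $M$ be the maximum of $\mathbf E|Q|$ over normalized forms on $\mathbb R^m$. By duality, $\|\Pi_1F\|_2\le M$ whenever $|F|\le1$. So by (1) the sensitivity is at most $M^2/2$. For $Q\propto\|x\|^2-m$, rotation invariance gives $\Pi_1\operatorname{sgn}Q=(\mathbf E|Q|)Q$. It therefore suffices to show that this form is a maximizer and that $M=\kappa e^{-\mu(m/2)}$.

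Take a maximizer $Q$ and discard the variables with $\lambda_j=0$, leaving $l\le m$ variables. Every self-decomposable law is unimodal (Yamazato, 1978). This class contains the gamma laws and is closed under affine maps and independent sums, so $Q$ has a unimodal density $\rho$. Replacing $Q$ by $-Q$ if needed, assume that $\rho$ is nonincreasing on $(0,\infty)$. Put $\tau=\sum_j\lambda_j$. Polar coordinates show that $\rho$ is continuous away from $-\tau$.

Weighting the Gaussian measure by $x_j^2$ turns the law of $x_j^2$ from $\chi_1^2$ into $\chi^2_3$. Hence, with an independent standard exponential variable $E$,
$$
\mathbf E[(x_j^2-1)\mathbf 1_{Q>0}]=\Pr[Q+2\lambda_jE>0]-\Pr[Q>0]=2\lambda_j\phi(2\lambda_j),
$$
where $\phi(a)=\int_0^\infty e^{-s}\rho(-as)\,ds$. The left side equals $\frac12\partial\,\mathbf E|Q|/\partial\lambda_j$. The Lagrange condition thus says that $\phi(2\lambda_j)=\beta$ for all $j$, for some $\beta>0$.

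Summing over $j$ gives $\frac{d}{ds}\Pr[Q(sx)>0]\big|_{s=1}=2\tau\beta$. On the other hand, $Q(sx)>0$ means $Q(x)>\tau(s^{-2}-1)$, so for $\tau\ne0$ this derivative equals $2\tau\rho(0)$. Therefore $\tau=0$ or $\rho(0)=\beta$.

Since $\rho$ is nonincreasing and integrable on $(0,\infty)$, the equation $\phi(a)=\beta$ has at most one negative root, and such a root forces $\rho(0+)>\beta$. So there is no negative root if $\tau\neq0$, and exactly one if $\tau=0$. In both cases $0$ lies in the closure of the interval $\{\rho\ge\beta\}$. Thus there is $y_0\ge 0$ such that $\rho(-y)-\beta$ is nonnegative for $0<y<y_0$ and negative for $y>y_0$. Consequently
$$
ae^{y_0/a}(\phi(a)-\beta)=\int_0^\infty e^{(y_0-y)/a}(\rho(-y)-\beta)\,dy
$$
is strictly decreasing in $a>0$, and there is at most one positive root.

Two cases remain. If $\tau\ne0$, all $\lambda_j$ are equal. A gamma variable $G_a$ of shape $a$ has variance $a$ and mean absolute deviation $2a^ae^{-a}/\Gamma(a)$, so $\mathbf E|Q|=\kappa e^{-\mu(l/2)}$.

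If $\tau=0$, then $Q=(bG_a-aG_b)/\sqrt{ab(a+b)}$ with independent gamma variables and $a+b=l/2$. The beta variable $G_a/(G_a+G_b)$ is independent of $G_a+G_b$, and its mean absolute deviation is $2a^ab^b/(B(a,b)(a+b)^{a+b+1})$. This gives
$$
\mathbf E|Q|=\kappa\, e^{\mu(a+b)-\mu(a)-\mu(b)}<\kappa e^{-\mu(l/2)}. \tag{4}
$$
The maximum is therefore attained with equal coefficients and $l=m$. □

### 3.3. Theoretic Analysis

Theorem 1 concerns the limit $\alpha\to0$. At a fixed angle, a bit might give up some weight at degree two and recover more at higher degrees. To exclude this, we first measure the loss at degree two in terms of $\delta$.

**Lemma 1.** *Every normalized form satisfies $\mathbf E|Q|\le\kappa(1-\delta^2/100)$. In particular, $\|\Pi_1f\|_2^2\le2/\pi$ whenever $|f|\le1$.*

We integrate along a path of steepest descent, a classical device for quadratic forms (Rice, 1980). Identity (6) below has a counterpart in free probability (Biane, 1997).

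*Proof.* Let $\nu$ be the sum over $j$ of the measures $|a|\,da$ on the intervals between $0$ and $2\lambda_j$. It is a probability measure whose support is an interval in $[-\sqrt2,\sqrt2]$ containing $0$. Its $j$-th component has mass $2\lambda_j^2$ and variance $2\lambda_j^2/9$, so $\operatorname{Var}\nu\ge4\delta^2/9$. The cumulant generating function of $Q$ is
$$
K(z)=-\sum_j\Big(\lambda_jz+\tfrac12\ln(1-2\lambda_jz)\Big)=\frac{z^2}{2}\int\frac{\nu(da)}{1-az},
$$
which is holomorphic near $0$ and in the upper half-plane $\mathbb H$. We have
$$
\mathbf E|Q|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}e^{K(it)}}{t^2}\,dt=\frac2\pi\operatorname{Im}\int_0^{i\infty}\frac{e^{K(z)}-1}{z^2}\,dz. \tag{5}
$$

For $z\in\mathbb H$, write $\zeta=-1/z=\xi+i\eta\in\mathbb H$. For $y>0$, the equation $K(z)=-y^2/2$ reads $\int\nu(da)/(\zeta+a)+y^2\zeta=0$. Taking imaginary parts and then applying Cauchy–Schwarz gives
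$$
\int\frac{\nu(da)}{|\zeta+a|^2}=y^2,\qquad |\zeta|\le\frac1y. \tag{6}
$$

Since $K(z)=z^2/2+O(z^3)$, there is a solution $z(y)=iy+O(y^2)$ for small $y$. It continues smoothly in $\mathbb H$ to all $y>0$, for two reasons.

- The $\zeta$-derivative of the equation is $y^2-\int(\zeta+a)^{-2}\nu(da)$. It is nonzero by (6), because $\nu$ is not a point mass.
- At finite $y>0$, the point $\zeta$ is bounded and cannot approach a real number $\xi$. Otherwise Fatou's lemma gives $\int(\xi+a)^{-2}\nu(da)<\infty$. As $\nu$ has density at least $|a|$ on its support, $-\xi$ lies outside the support. Then $\xi$ and all $\xi+a$ have the same sign, which contradicts the equation.

We move the integral (5) to this path. Close the contour by the arc in $\mathbb H$ of radius $R=|z(y)|\ge y$ from $iR$ to $z(y)$. In the expression $|e^{K(z)}|=e^{-\operatorname{Re}z\sum\lambda_j}\prod_j|1-2\lambda_jz|^{-1/2}$, the first factor is monotone along the arc. The second is constant up to a factor $1+o(1)$ as $R\to\infty$. Since $|e^K|\le1$ at both endpoints, the arc contributes $O(1/R)$. Using $dz/z^2=d\zeta$ and integrating by parts,
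$$
\mathbf E|Q|=\frac2\pi\int_0^\infty(e^{-y^2/2}-1)\,d\eta(y)=\frac2\pi\int_0^\infty y\,\eta(y)\,e^{-y^2/2}\,dy.
$$
The boundary terms vanish because $\eta\le1/y$.

We have $y\eta\le1$ everywhere. For $y\ge1$, (6) gives the stronger bound
$$
1-y^2\eta^2=\int\frac{(\xi+a)^2}{|\zeta+a|^2}\,\nu(da)\ge\frac{\operatorname{Var}\nu}{(1+\sqrt2)^2}\ge\frac{2\delta^2}{27},
$$
so $y\eta\le1-\delta^2/27$. The range $y\ge1$ carries more than $0.3$ of the integral $\frac2\pi\int_0^\infty e^{-y^2/2}dy=\kappa$. This proves the first claim, and the second follows by duality. □

In the next three lemmas, $Q$ is a normalized form with $\delta\le\delta_0$, where $\delta_0\le1/160$ is a sufficiently small absolute constant. We write
$$
S=\operatorname{sgn}Q,\qquad \Lambda=\tfrac12|\nabla Q|^2=2\sum_j\lambda_j^2x_j^2,
$$
so that $\mathbf E\Lambda=1$ and $\operatorname{Var}\Lambda=8\delta^2$. Comparing $Q$ with a Gaussian through $\Lambda$ is the idea of the Malliavin–Stein method (Nourdin & Peccati, 2012). A direct comparison has error of order $\delta$, whereas Lemma 1 pays only for $\delta^2$. The next lemma shows that the first-order error cancels.

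**Lemma 2.** *For complex $|z|\le\frac12$, we have $\big|W(S,z)-\kappa^2(1-z^2)^{-1/2}\big|\le C\delta^2$.*

*Proof.* Let $\varphi(t)=\mathbf Ee^{itQ}$ and $b_j(t)=2it\lambda_j/(1-2it\lambda_j)$. Then $|\varphi(t)|=\prod_j(1-|b_j(t)|^2)^{1/4}$. For Gaussian vectors $X,Y$ with real correlation $\sqrt z$,
$$
\chi_z(t,s):=\mathbf Ee^{itQ(X)+isQ(Y)}=\varphi(t)\varphi(s)\prod_j\big(1-zb_j(t)b_j(s)\big)^{-1/2}.
$$
The right side is holomorphic in $|z|<1$. Put $d_j=(1-2it\lambda_j)(1-2is\lambda_j)+4zts\lambda_j^2$. For $|z|\le\frac12$ we have $|d_j|\ge\frac12$ and
$$
|1-zb_j(t)b_j(s)|\ge1-\tfrac12|b_j(t)b_j(s)|\ge\big((1-|b_j(t)|^2)(1-|b_j(s)|^2)\big)^{1/4}.
$$
Since $\lambda_j^2\le1/160$, concavity of the logarithm gives $|\varphi(t)|\le(1+t^2/40)^{-20}$. Hence
$$
|\chi_z/d_j|\le2|\varphi(t)\varphi(s)|^{1/2}\le2(1+t^2/40)^{-10}(1+s^2/40)^{-10}. \tag{7}
$$

The truncations of $\operatorname{sgn}q=\frac1{\pi i}\,\mathrm{p.v.}\!\int e^{itq}\,dt/t$ converge boundedly. So the covariance of $S(X)$ and $S(Y)$ is $-\pi^{-2}\iint(\chi_z-\chi_0)\,dt\,ds/(ts)$. As $\partial_z\chi_z=-ts\,\chi_z\sum_j2\lambda_j^2/d_j$, we obtain
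$$
W(S,z)=\sum_j2\lambda_j^2\cdot\frac1{\pi^2}\iint\frac{\chi_z}{d_j}\,dt\,ds. \tag{8}
$$
Bound (7) justifies these steps and extends (8) to complex $|z|\le\frac12$.

Let $R=1+|t|+|s|$ and $\varepsilon_j=\delta+|\lambda_j|\le2\sqrt\delta$. By (7), the region $R>\delta^{-1/6}$ contributes $O(\delta^2)$. On the remaining region, Taylor expansion of the logarithms gives
$$
\chi_z/d_j=\exp\!\Big(-\tfrac12(t^2+s^2+2zts)+J_j(t,s)+O(\varepsilon_j^2R^4)\Big).
$$
Here $J_j$ is $2i(t+s)\lambda_j$ plus $\sum_l\lambda_l^3$ times a homogeneous cubic with bounded coefficients. So $J_j$ is odd and $|J_j|\le C\varepsilon_jR^3\le C$.

Averaging over $(t,s)$ and $(-t,-s)$ therefore turns the integrand into
$$
e^{-(t^2+s^2+2zts)/2}\big(1+O(\varepsilon_j^2R^6)\big).
$$
The Gaussian factor has modulus at most $e^{-(t^2+s^2)/4}$, and its integral over the plane is $2\pi(1-z^2)^{-1/2}$. Finally, $\sum_j2\lambda_j^2\varepsilon_j^2\le6\delta^2$. □

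To handle perturbations of $S$ we use the norm $\|v\|_*=\|v\|_4+\|\nabla v\|_4$. Hypercontractivity (Janson, 1997) states that $\|P\|_q\le(q-1)^{\ell/2}\|P\|_2$ for $q\ge 2$ and every polynomial $P$ of degree $\ell$. It extends to vector-valued $P$ by Minkowski's inequality. With $\Pi=\sum_{k\ge2}\Pi_k$, it gives for even $v$
$$
\|\Pi_kv\|_*\le C4^k\|\Pi_kv\|_2,\qquad \|T_a\Pi v\|_*\le Ca^2\|v\|_*\quad(0\le a\le1). \tag{9}
$$
For $a\le1/8$, the second bound follows by summing the first. For $a>1/8$, it holds because $T_a$ contracts $\|\cdot\|_*$ and $\Pi=I-\Pi_0-\Pi_1$ is bounded.

Define
$$
L_r=\sum_{k\ge2}kr^{k-1}\Pi_k,\qquad \psi_r(q)=\frac{\kappa q}{(1-r^2)^{3/2}}\exp\!\Big(-\frac{r^2q^2}{2(1-r^2)}\Big).
$$

**Lemma 3.** *For $0<r\le1/16$, we have $\|L_rS-\psi_r(Q)+\kappa Q\|_*\le Cr\delta$.*

*Proof.* Let $\Psi_s(q)=\mathbf E\operatorname{sgn}(sq+\sqrt{1-s^2}\,Z)$ for a standard normal $Z$, and let $\Theta_s(q)=\Psi_s(q)-\kappa sq$. Then $\partial_s\Psi_s=\psi_s$. So we must bound $\partial_rH_r$, where
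$$
H_r=\Pi T_rS-\Theta_r(Q).
$$

First we estimate $e=T_{1/2}S-\Psi_{1/2}(Q)$. For fixed $x$, the variable $Q((x+Y)/\sqrt2)$ is a sum of independent terms, with mean $Q(x)/2$ and variance $\frac14+\frac12\Lambda(x)$. The Berry–Esseen theorem, followed by a change of the variance to $\frac34$, gives
$$
|e(x)|\le C\sum_j|\lambda_j|^3(1+|x_j|^3)+C|\Lambda(x)-1|.
$$
Thus $\|e\|_2\le C\delta$.

Next, $s\partial_s\Theta_s=q\Theta_s'-\Theta_s''$, while $N[\theta(Q)]=Q\theta'(Q)-\Lambda\theta''(Q)$ for smooth $\theta$. Hence
$$
s\partial_s\Theta_s(Q)=N[\Theta_s(Q)]+v_s,\qquad v_s=(\Lambda-1)\Psi_s''(Q). \tag{10}
$$
The product rule gives
$$
Nv_s=(\Lambda-1)\big(\Psi_s''+Q\Psi_s'''-\Lambda\Psi_s''''\big)-(\nabla\Lambda\cdot\nabla Q)\Psi_s''',
$$
with the derivatives evaluated at $Q$. For $s\le\frac12$, the derivatives of $\Psi_s$ of orders two to five are bounded by $Cs^3(1+|q|)$. The quadratic polynomials $\Lambda-1$ and $\nabla\Lambda\cdot\nabla Q=8\sum_j\lambda_j^3x_j^2$ have $L^2$ norm $O(\delta)$. Hölder's inequality and hypercontractivity yield
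$$
\|v_s\|_*+\|Nv_s\|_*\le Cs^3\delta. \tag{11}
$$

Integrate (10) from $r$ to $\frac12$ on the range of $\Pi$, and from $0$ to $r$ on the ranges of $\Pi_0$ and $\Pi_1$. There is no boundary term at $0$, because $|\Theta_s(q)|\le Cs^3(|q|+|q|^3)$. Since $\Pi Q=0$, the result is
$$
H_r=T_{2r}\Pi e+\int_r^{1/2}T_{r/s}\Pi v_s\,\frac{ds}s-\sum_{k=0}^1\int_0^r\Big(\frac rs\Big)^k\Pi_kv_s\,\frac{ds}s.
$$
Apply $N$ and use (9) and (11). The three terms have norms at most $C\delta\sum_{k\ge2}k(8r)^k$, $Cr^2\delta$ and $Cr^3\delta$, respectively. So $\|NH_r\|_*\le Cr^2\delta$. Finally, (10) gives $r\partial_rH_r=NH_r-v_r$, which completes the proof. □

Changing $S$ costs little where $Q$ is close to zero. The next lemma shows that such changes also correlate weakly with every smooth function. Put $\omega(q)=|q|e^{-q^2/100}$.

**Lemma 4.** *Let $|u|\le2$ and $D=\mathbf E[|u|\,\omega(Q)]$. Then $\mathbf E|uQ|\le C(D+\delta^2)^{3/4}$, and every smooth $v$ satisfies*
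$$
|\langle u,v\rangle|\le C(D+\delta^2)^{1/2}\|v\|_*.
$$

*Proof.* Let $\Omega=\{\frac12\le\Lambda\le2\}$. By Chebyshev's inequality, $\Pr[\Omega^c]\le32\delta^2$. On the convex set $\{\Lambda\le2\}$ the function $Q$ is $2$-Lipschitz. It has a $2$-Lipschitz extension to $\mathbb R^m$, whose median lies in $[-3,3]$. By Gaussian concentration, the extension deviates from its median by more than $t$ with probability at most $2e^{-t^2/8}$. Therefore
$$
\mathbf E[e^{Q^2/10}\mathbf 1_\Omega]\le C. \tag{12}
$$
Hölder's inequality now gives the first claim:
$$
\mathbf E|uQ|\le D^{3/4}\big(\mathbf E[|u|\,\omega(Q)e^{Q^2/25}\mathbf 1_\Omega]\big)^{1/4}+2\|Q\|_4\Pr[\Omega^c]^{3/4}\le C(D+\delta^2)^{3/4}.
$$

For the second claim, let $\|v\|_*=1$. The set $\Omega^c$ contributes at most $C\delta$ to $\langle u,v\rangle$. For an interval $I$, let $\theta(q)$ be the length of $I\cap(-\infty,q]$. For $V=|v|$ and for $V=|v|^3$, Gaussian integration by parts and Hölder's inequality give
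$$
\mathbf E[\Lambda V\mathbf 1_{Q\in I}]=\mathbf E\big[\theta(Q)\big(QV-\tfrac12\nabla Q\cdot\nabla V\big)\big]\le C|I|. \tag{13}
$$
For any $\eta>0$ we have $|uv|\le|u|\,\omega(Q)/\eta+2|v|\mathbf 1_{\eta|v|>\omega(Q)}$. Treating $|Q|>1$ and $|Q|\le1$ separately shows that
$$
|v|\mathbf 1_{\eta|v|>\omega(Q)}\le\eta v^2e^{Q^2/100}+|v|\mathbf 1_{|Q|\le\eta}+4\eta^2|v|^3Q^{-2}\mathbf 1_{|Q|>\eta}.
$$
By (12) and (13), each term on the right has integral at most $C\eta$ over $\Omega$. So $|\langle u,v\rangle|\le D/\eta+C\eta+C\delta$. Take $\eta=(D+\delta^2)^{1/2}$. □

We can now prove the inequality for even functions.

**Theorem 2.** *There are absolute constants $r_0\in(0,\frac1{32}]$ and $c>0$ such that, for every $m$, every even $f:\mathbb R^m\to[-1,1]$ and every $0\le r\le r_0$,*
$$
W(f,r)\le\frac{2}{\pi\sqrt{1-r^2}}-\frac cm.
$$
*Consequently, standard Gaussian vectors $X,Y$ with correlation $|t|\le\sqrt{r_0}$ satisfy*
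$$
\operatorname{Cov}(f(X),f(Y))\le\frac2\pi\arcsin(t^2)-\frac{ct^2}{m}.
$$

*Proof.* By continuity, assume $r>0$. We choose a small constant $\varepsilon$ below, and then $r_0\le\varepsilon/4$. If $\|\Pi_1f\|_2^2\le\kappa^2-\varepsilon$, then
$$
W(f,r)\le\kappa^2-\varepsilon+2r\le\kappa^2-\varepsilon/2,
$$
and we are done.

Otherwise put
$$
Q=\frac{\Pi_1f}{\|\Pi_1f\|_2},\quad u=f-\operatorname{sgn}Q,\quad a=\kappa-\mathbf E|Q|,\quad b=\mathbf E|uQ|,\quad D=\mathbf E[|u|\,\omega(Q)].
$$
Since $|f|\le1$, we have $uQ\le0$ everywhere. Thus $\|\Pi_1f\|_2=\langle f,Q\rangle=\kappa-a-b$, and $a+b\le2\varepsilon$. Lemma 1 gives $a\ge\kappa\delta^2/100$, and clearly $D\le b$. Hence $D+\delta^2\le C\varepsilon$, so Lemmas 2–4 apply once $\varepsilon$ is small. We expand
$$
W(f,r)=(\kappa-a-b)^2+\langle S,L_rS\rangle+2\langle u,L_rS\rangle+\langle u,L_ru\rangle
$$
and bound the last three terms.

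By Lemma 2 and the Schwarz lemma,
$$
\langle S,L_rS\rangle=W(S,r)-W(S,0)\le\kappa^2(1-r^2)^{-1/2}-\kappa^2+Cr\delta^2.
$$
The function $\psi_r(q)$ has the sign of $q$, and $|\psi_r|\ge\kappa\omega$. So Lemmas 3 and 4 give
$$
\langle u,L_rS\rangle\le\langle u,\psi_r(Q)-\kappa Q\rangle+Cr(D+\delta^2)\le-\kappa D+\kappa b+Cr(D+\delta^2).
$$
Lemma 4 with $v=\Pi_ku$, together with (9), gives $\|\Pi_ku\|_2^2\le C16^k(D+\delta^2)$. As $r\le1/32$,
$$
\langle u,L_ru\rangle\le Cr(D+\delta^2).
$$

When these bounds are added, the terms linear in $b$ cancel:
$$
W(f,r)\le\frac{\kappa^2}{\sqrt{1-r^2}}-2\kappa(a+D)+2a^2+2b^2+Cr(D+\delta^2).
$$
Here $2a^2\le\kappa a$, and Lemma 4 gives $b^2\le C(D+\delta^2)^{3/2}\le C\sqrt\varepsilon\,(D+\delta^2)$. Therefore
$$
W(f,r)\le\frac{\kappa^2}{\sqrt{1-r^2}}-\Big(\frac{\kappa^2}{100}-C\sqrt\varepsilon-Cr\Big)(D+\delta^2).
$$
Choose $\varepsilon$ and $r_0$ so that the bracket is at least $\kappa^2/200$, and use $\delta^2\ge1/(4m)$. Integrating over $r\in[0,t^2]$ gives the covariance bound. □

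The Symmetric Gaussian Problem asks for the minimum of $\Pr[X\in A,\,Y\in B]$ over sets of prescribed measures with $A=-A$. Suppose both measures are $\frac12$ and $|t|\le\sqrt{r_0}$. Then Theorem 2 and Cauchy–Schwarz give
$$
\Pr[X\in A,\,Y\in B]\ge\frac{\arccos(t^2)}{2\pi}.
$$
By the central limit theorem, a centered ball and its complement approach this value as $m\to\infty$. It is therefore the exact infimum over all dimensions.

We return to hashing, with $\alpha_0=\arcsin\sqrt{r_0}$.

**Theorem 3.** *Fix $0\le\alpha_1<\alpha_2\le\alpha_0$. The terms $o(1)$ below tend to zero as $d\to\infty$, uniformly over families.*

*(a) Every binary hash family has $\Delta(\alpha_1,\alpha_2)\le\Delta^{\mathcal E}(\alpha_1,\alpha_2)+o(1)$.*

*(b) For every $d\ge2$, every $m$-projection family has gap at most $(1-c/m)\Delta^{\mathcal E}(\alpha_1,\alpha_2)$. NH-Hash has gap at least $(1-C/m)\Delta^{\mathcal E}(\alpha_1,\alpha_2)$.*

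*(c) For every fixed $\alpha<\pi/2$, every binary hash family has*
$$
\Delta(0,\alpha)\le\frac{\sin^2\alpha}\pi+\Big(\frac12-\frac1\pi\Big)\sin^4\alpha+o(1).
$$

*Proof.* For EH-Hash, $-dp/dr=1/(\pi\sqrt{1-r^2})$. So (2) and Theorem 2 give the upper bound in (b). For NH-Hash, $-dp/dr=\frac12W(S,r)$ with $\delta^2=1/(4m)$. Lemma 2 gives the lower bound for large $m$. For bounded $m$ it holds after enlarging $C$, since the gap is nonnegative.

For $|f|\le1$, Lemma 1 gives $\sum_{k\ge1}r^k\|\Pi_kf\|_2^2\le\kappa^2r+(1-\kappa^2)r^2$. With (1) and Cauchy–Schwarz, this proves (c) for projection families, with no error term.

It remains to approximate an arbitrary pair $(h,g)$ by a projection family. Let $B(t)=\mathbf E[h(x)g(w)]$ for a uniform pair with $w^\top x=t$. Expanding in spherical harmonics, the Funk–Hecke and Laplace formulas give
$$
B(t)=\sum_kP_k(t)\langle h_k,g_k\rangle,\qquad P_k(t)=\mathbf E\big(t+i\sqrt{1-t^2}\,\xi\big)^k, \tag{14}
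$$
where $\xi$ is one coordinate of a uniform point of $S^{d-2}$. Since $k|z|^{k-1}\le2/(1-|z|^2)$ for $|z|<1$, we get for $d\ge5$
$$
|P_k'(t)|\le\frac{2\,\mathbf E(1-\xi^2)^{-1}}{(1-t^2)^{3/2}}\le\frac4{(1-t^2)^{3/2}}.
$$
As $\sum_k|\langle h_k,g_k\rangle|\le1$, the same bound holds for $|B'(t)|$.

Now consider the $d$-projection family with $F(y)=h(y/\|y\|)$ and $F'(y)=g(y/\|y\|)$. Its collision probability is $\frac12+\frac12\mathbf EB(\hat t)$, where $\hat t$ is the cosine between two Gaussian vectors in $\mathbb R^d$ with correlation $\sin\alpha$. By the law of large numbers, $\hat t\to\sin\alpha$ in probability. So this collision probability differs from that of $(h,g)$ by $o(1)$, uniformly in $(h,g)$. Averaging over the family proves (a) and (c). □

## 4. Learned Hyperplane Hashing

The learning goal of (Liu et al., 2012, eq. (11)) amounts to $p(\alpha)=1-\sin\alpha$. It asks for a gap linear in $\alpha$ and for certain collision at $\alpha=0$. We show how far both requests are from what isotropic data allow.

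Let $x_1,\dots,x_n$ be independent uniform points of the sphere. Let $\mathcal G$ be a class of even $\pm1$-valued functions with VC dimension $d_{\mathcal G}\ge1$, satisfying the usual measurability conditions. A *learned $k$-bit code* assigns arbitrary bits $h_j(x_i)$ to the database points and chooses query functions $g_1,\dots,g_k\in\mathcal G$, all with full knowledge of the database. Its empirical gap $\hat\Delta$ is defined using a random bit $j$, a random database point, and a uniformly random hyperplane at the given angle from that point.

**Theorem 4.** *Let $\Delta^*$ be the supremum of $\Delta(\alpha_1,\alpha_2)$ over all binary hash families on $S^{d-1}$. Then*
$$
\mathbf E\sup\hat\Delta(\alpha_1,\alpha_2)\le\Delta^*+C\sqrt{d_{\mathcal G}/n},
$$
*where the supremum is over learned codes of all lengths.*

*Proof.* Let $w_1,w_2$ be normals of uniformly random hyperplanes at angles $\alpha_1,\alpha_2$ from $x$, and put $\bar g(x)=\frac12\mathbf E[g(w_1)-g(w_2)\mid x]$. A bit with query function $g$ has empirical gap at most $\frac1n\sum_i|\bar g(x_i)|$. Also $\mathbf E|\bar g|\le\Delta^*$, because this is the gap of the pair $(\operatorname{sgn}\bar g,g)$.

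By symmetrization and contraction (Ledoux & Talagrand, 1991), with independent random signs $\sigma_i$,
$$
\mathbf E\sup_{g}\Big(\frac1n\sum_i|\bar g(x_i)|-\mathbf E|\bar g|\Big)\le2\,\mathbf E\sup_g\frac1n\sum_i\sigma_i\bar g(x_i).
$$
Jensen's inequality moves the conditional expectation in $\bar g$ outside the supremum. The right side is then at most twice the Rademacher average of $\mathcal G$ on $n$ points, which is at most $C\sqrt{d_{\mathcal G}/n}$. □

A bilinear function is the product of the signs of two linear functions, so for this class $d_{\mathcal G}=O(d)$. Once $n\gg d$, learned bilinear codes on such a database obey the bounds (a) and (c) of Theorem 3. Any substantial gain beyond those bounds must come from structure in the data or the queries.

For codes that flip the query bit, Lemma 1 also determines how far the collision probability at angle zero can exceed one half.

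**Theorem 5.** *Among families with $g=-h$, the supremum of $p(0)$ is $\frac12+\frac1{\pi d}+O(d^{-2})$.*

*Proof.* In (14), $P_0=1$ and $P_2(0)=-1/(d-1)$. For every other $k$, $|P_k(0)|\le\mathbf E\xi^4=O(d^{-2})$. Hence
$$
p(0)=\frac12-\frac{\|h_0\|_2^2}2+\frac{\|h_2\|_2^2}{2(d-1)}+O(d^{-2}).
$$
Harmonics of degree two are traceless quadratic forms. By polar coordinates, the ratio of their $L^1$ and $L^2$ norms on the sphere is $\sqrt{1+2/d}$ times the same ratio in Gaussian space. So Lemma 1 gives $\|h_2\|_2^2\le\kappa^2(1+2/d)$, which proves the upper bound.

For the lower bound, let $l=\lfloor d/2\rfloor$ and $h(x)=\operatorname{sgn}\sum_{j\le l}(x_j^2-x_{l+j}^2)$. Then $h_0=0$ by symmetry. The equality in (4), with $a=b=l/2$, gives $\|h_2\|_2\ge\kappa(1-O(1/d))$. □

## 5. Comparisons

The table lists the sensitivities given by Section 3.1 and Theorem 1.

| Hash function | Projections per bit | Sensitivity | Fraction of $1/\pi$ |
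|---|---|---|---|
| BH-Hash | 2 | $2/\pi^2\approx0.203$ | 64% |
| NH-Hash | 1 | $2/(\pi e)\approx0.234$ | 74% |
| NH-Hash | 2 | $2/e^2\approx0.271$ | 85% |
| NH-Hash | 4 | $16/e^4\approx0.293$ | 92% |
| NH-Hash | $m$ | $e^{-2\mu(m/2)}/\pi$ | more than $1-\frac1{3m}$ |
| EH-Hash | $d$ | $1/\pi\approx0.318$ | 100% |

A single thresholded projection is already more sensitive than the bilinear function. Beyond $\alpha_0$, numerical evaluation shows that the bound of Theorem 3(c) stays below $1.27\,\Delta^{\mathcal E}(0,\alpha)$.

## 6. Conclusions

For all angles below an absolute constant, we have determined the largest collision gap of a hyperplane hash bit in high dimensions. EH-Hash attains it, a norm test on $m$ projections approaches it at the best possible rate, and learning does not exceed it on large isotropic databases. We have not determined the exact optimum at larger angles. It remains open whether $\operatorname{Cov}(f(X),f(Y))\le\frac2\pi\arcsin(t^2)$ holds for all even $f$ with $|f|\le1$ at every correlation $t$.
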